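# Generic Linear Bounds on the Number of Moments That Determine a Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many moments determine a mixture of $k$ members of a distribution family. Pearson's rule uses one more moment than the mixture has parameters, and we prove it for almost every mixture in two large classes. In every location-scale family with $3k$ finite moments, $3k$ moments determine almost every mixture. In every $s$-parameter exponential family on the line whose members can concentrate at a nondegenerate point, $(s+1)k$ moments determine the weights and component moments of almost every mixture. This determines the parameters for the Gamma, Beta, inverse Gaussian and lognormal families, and for densities $p(x)e^{q(x)}$ with $p$ fixed. Both counts are within one moment of optimal for recovering parameters.

Linear bounds also hold for every mixture when the family is generic. In a location-scale family whose base distribution has algebraically independent moments, $6k-3$ moments suffice. This covers shifted Weibull distributions of all but countably many fixed shapes. Without genericity, the number of moments that a location-scale family needs can exceed any prescribed function of $k$ infinitely often. Finally, for every $k\ge2$ there are two distinct mixtures of $k$ Gamma distributions sharing $4k-2$ moments, which disproves a conjecture of Gandhi and Borns-Weil.

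## 1. Introduction

**Background.** The method of moments began with Pearson's fit of a mixture of two Gaussians in 1894 [1]. That mixture has five parameters. Pearson solved the first five moment equations, found more than one solution, and used the sixth moment to choose among them. The same recipe makes sense for any family with $s$ parameters. A mixture of $k$ members has $(s+1)k-1$ parameters, so the recipe uses $(s+1)k$ moments. We call the assertion that this many moments suffice *Pearson's rule*.

One line of later work asks for a number of moments that determines every mixture. For Gaussians, $4k-2$ moments suffice [2, 3]. Belkin and Sinha [4] showed that some finite number suffices whenever the moments are polynomial in the parameters, but their proof gives no bound. Gandhi and Borns-Weil [5] set out to make this effective. They showed that $4k-2$ is sharp for Gaussians, and gave a bound exponential in $k$ for densities $p(x)e^{q(x)}$. Zero counts based on Wronskians [6, 7] reduce that bound to $O(k^3)$. Gandhi and Borns-Weil also conjectured that $4k-2$ moments suffice for a general class of two-parameter families, including the Gamma family, and that every exponential family admits a bound depending only on $k$.

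A second line asks only about generic mixtures. For Gaussians, $3k-1$ moments leave finitely many solutions [9], and $3k+2$ moments leave one [10]. Henriksson, Ranestad, Seccia and Yu [11] proved the same two statements for the Gamma and inverse Gaussian families. In all three cases $3k$ was conjectured to suffice [8, 11]. These proofs treat one family at a time, using the classification of defective algebraic surfaces and a theorem of Massarenti and Mella [12]. Families with more than two parameters are singled out in [11] as a major challenge.

**Our results.** We say that $N$ moments *determine* a mixture of $k$ members if no other mixture of at most $k$ members has the same moments of orders $1,\dots,N$. "Almost every" refers to Lebesgue measure on the weights and parameters. No genericity is assumed of the competing mixture.

Our main results prove Pearson's rule for whole classes of families. In Section 2, we reduce it to a condition on second derivatives at a single mixture, which we are free to choose. In Sections 3 and 4, we choose mixtures at which this condition becomes a statement about Hermite interpolation.

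**Theorem 3.2, Restated.** *Let $Y$ be any nonconstant random variable with $3k$ finite moments. Then $3k$ moments determine almost every mixture of $k$ distributions of the form $\mu+\sigma Y$, $\sigma>0$.*

**Theorem 4.3, Restated.** *In an $s$-parameter exponential family on $\mathbb R$ that is peaked in the sense of Definition 4.1, the first $(s+1)k$ moments of almost every mixture of $k$ members determine its weights and the first $(s+1)k$ moments of each component.*

The moments need not be algebraic in the parameters. The conjectured bound $3k$ for the three families above is a special case. So is the bound $(s+1)k$ for densities $p(x)e^{q(x)}$ with $p$ fixed and $\deg q=s$. Theorem 4.5 gives a version for densities $e^{q(x)}$ on $\mathbb R^d$, valid for moments of large order.

In Section 5, we move the genericity from the mixture to the family, and obtain linear bounds with no exceptional mixtures.

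**Theorem 5.1, Restated.** *If $6k-3$ of the first $N$ moments of $Y$ are algebraically independent over $\mathbb Q$, then $N$ moments determine every mixture of $k$ distributions of the form $\mu+\sigma Y$, $\sigma>0$.*

For all but countably many values of the fixed shape, this gives $6k-3$ moments for Weibull distributions and $12k-6$ for exponential power distributions. For exponential families, $2(s+1)k-1$ moments suffice almost surely after a random perturbation of the base density.

In Section 6, we show that some genericity is needed. The conjectured bound $4k-2$ fails for Gamma mixtures for every $k\ge2$, and no function of $k$ works for all location-scale families. We do not obtain a linear bound valid for every mixture in the Gamma family, or in the families $p(x)e^{q(x)}$.

## 2. Regular Mixtures

Let $\{F_\theta\}$ be a family of probability distributions on $\mathbb R^d$, indexed by a connected open set $\Theta\subseteq\mathbb R^s$ with $s\ge1$. We take $d=1$ unless stated otherwise. Let $\mathcal P_N$ be the space of polynomials of degree at most $N$. We collect the moments of $F_\theta$ of order at most $N$ into the functional
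$$m(\theta):\mathcal P_N\to\mathbb R,\qquad p\mapsto \mathbb E_\theta\, p(X).$$
We assume that $m$ is real analytic in $\theta$, and write $V(\theta)$ for the span of $m(\theta),\partial_1m(\theta),\dots,\partial_sm(\theta)$.

**Definition 2.1.** A tuple $(\theta_1,\dots,\theta_k)$ is *regular at $i$* if the following two conditions hold.

1. The $k(s+1)$ vectors $m(\theta_j)$, $\partial_am(\theta_j)$ are linearly independent.
2. For every nonzero $v\in\mathbb R^s$, there is $w\in\mathbb R^s$ such that $\partial_v\partial_wm(\theta_i)\notin V(\theta_1)+\dots+V(\theta_k)$.

It is *regular* if it is regular at every $i$.

Let $B$ be the matrix whose columns are the vectors in the first condition. Regularity at $i$ says exactly that the linear map
$$(v,u_1,\dots,u_s)\longmapsto\big(\partial_v\partial_bm(\theta_i)-Bu_b\big)_{b=1}^s \tag{1}$$
is injective. It is therefore an open condition on the vectors involved. It is unchanged if we change bases in the spaces $V(\theta_j)$, alter the second derivatives by elements of $V(\theta_i)$, or make an invertible affine change of $\theta$ or of $x$.

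**Lemma 2.2.** *If one tuple is regular at $1$, then the regular tuples form an open subset of $\Theta^k$ whose complement has measure zero.*

*Proof.* For $i=1$, the sum of the squares of the maximal minors of (1) is analytic on the connected set $\Theta^k$ and is not identically zero. Its zero set is thus closed and null. Permuting the components gives the same for every $i$. $\square$

Say that $N$ moments *split* a mixture of $k$ members if every mixture of at most $k$ members with the same moments of order at most $N$ has the same weights and the same vectors $m(\theta_i)$, up to order. If $m$ is injective, splitting determines the parameters.

The next theorem is an analytic form of a principle from projective geometry, due to Chiantini and Ciliberto [13] and Chiantini and Ottaviani [14]: a variety that is not tangentially weakly defective is generically identifiable. We give a local proof, because our families need not be algebraic.

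**Theorem 2.3.** *If one $k$-tuple is regular at $1$, then $N$ moments split almost every mixture of $k$ members.*

*Proof.* For $z=(c,\theta)\in\mathbb R^k\times\Theta^k$, put $\Phi(z)=\sum_i c_im(\theta_i)$. Call $z$ regular if all $c_i\ne0$ and its tuple is regular. At such a point, $d\Phi$ is injective with image $V=\sum_iV(\theta_i)$.

Call $(z,z')$ *bad* if $z$ is regular, $\Phi(z)=\Phi(z')$, and the pairs $(c_i',m(\theta_i'))$ are not a permutation of the pairs $(c_i,m(\theta_i))$. Badness is preserved by scaling all weights. By Lemma 2.2, it suffices to show that the points $z$ occurring in bad pairs form a null set.

Suppose not. The bad pairs form an open subset of a real analytic set, so they are a countable union of analytic manifolds. By Sard's theorem, the projection of one of these manifolds to $z$ is a submersion somewhere. This gives an open set $U$ and an analytic map $z\mapsto z'(z)$ on $U$ such that every $(z,z'(z))$ is bad.

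Differentiating $\Phi(z'(z))=\Phi(z)$ shows that $z\mapsto z'$ is a local diffeomorphism. After shrinking $U$, we may therefore assume that every $z'(z)$ is regular too.

Consider the subspace
$$K(z)=\{d\Phi(\xi):\ d^2\Phi(\xi,\tilde\xi)\in\operatorname{im}d\Phi\text{ for all }\tilde\xi\}.$$
By the chain rule it is unchanged by reparametrization, so $K(z)=K(z')$. If $v_i$ and $\tilde v_i$ are the $\theta_i$-components of $\xi$ and $\tilde\xi$, then
$$d^2\Phi(\xi,\tilde\xi)\equiv\sum_ic_i\,\partial_{v_i}\partial_{\tilde v_i}m(\theta_i)\pmod V.$$
By regularity, this vanishes for all $\tilde\xi$ exactly when every $v_i=0$. Hence $K(z)$ is the span of the $m(\theta_i)$, and likewise $K(z')$ is the span of the $m(\theta_i')$. For each $l$, we can therefore write
$$m(\theta'_l(z))=\sum_ia_i(z)\,m(\theta_i)$$
with analytic coefficients $a_i$. Evaluating on the constant polynomial gives $\sum_ia_i=1$.

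Now differentiate this identity in $z$. The derivative of the left side has rank at most $s$, since that side factors through $\Theta$. Modulo $K(z)$, the derivative of the right side is $\xi\mapsto\sum_ia_i\partial_{v_i}m(\theta_i)$, whose rank is $s$ times the number of nonzero $a_i$. So exactly one $a_i$ is nonzero, and it equals $1$.

Thus each $m(\theta_l')$ is one of the $m(\theta_i)$. Both lists are linearly independent, so they agree up to order, and then the weights agree. This contradicts badness. $\square$

If $d=1$ and $N<(s+1)k-1$, a mixture has more parameters than moments. The constant rank theorem then shows that almost every choice of weights and parameters shares its first $N$ moments with a continuum of others. So Pearson's count can be improved by at most one.

## 3. Location Families

A *location family* consists of the laws of $\mu+Y_\varphi$, where $\theta=(\mu,\varphi)$ and $\mu$ ranges over $\mathbb R$. In this section, we show that regularity for every $k$ follows from a computation with one component. The idea is to move the components far apart, so that each looks like a point mass together with its derivatives. Mixtures of such limiting objects were studied in [15].

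**Theorem 3.1.** *Consider a location family with $s$ parameters whose first $N=(s+1)k$ moments are finite and analytic. Suppose that the following hold at some $\theta_0$.*

1. *The restrictions of $m(\theta_0),\partial_1m(\theta_0),\dots,\partial_sm(\theta_0)$ to $\mathcal P_s$ are linearly independent.*
2. *If $P$ is the monic polynomial of degree $s+1$ annihilated by $V(\theta_0)$, then $\theta\mapsto\mathbb E_\theta P$ has a nonsingular Hessian at $\theta_0$.*

*Then $N$ moments split almost every mixture of $k$ members.*

*Proof.* By the first hypothesis, $V(\theta_0)$ has a basis $\tau_0,\dots,\tau_s$ with $\tau_a(x^b)=\delta_{ab}$ for $b\le s$. In this basis,
$$P=x^{s+1}-\sum_{a\le s}\tau_a(x^{s+1})x^a.$$

Fix distinct real numbers $\lambda_1,\dots,\lambda_k$. Obtain $\theta_i$ from $\theta_0$ by adding $\lambda_i/\epsilon$ to the location, and take moments in the variable $y=\epsilon x$. Then $V(\theta_i)$ is spanned by the functionals
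$$p\longmapsto\epsilon^{-a}\tau_a\big(p(\lambda_i+\epsilon x)\big)=\frac{p^{(a)}(\lambda_i)}{a!}+O(\epsilon),\qquad0\le a\le s.$$
By Hermite interpolation, the $N$ limiting functionals are independent on $\mathcal P_{N-1}$. For small $\epsilon>0$, this gives the first condition of Definition 2.1. It also shows that there is a unique monic $p_\epsilon$ of degree $N$ annihilated by all the $V(\theta_i)$, and that
$$p_\epsilon(y)\longrightarrow\prod_i(y-\lambda_i)^{s+1}.$$

Write $P_\epsilon(x)=\epsilon^{-s-1}p_\epsilon(\lambda_1+\epsilon x)=\sum_b\alpha_bx^b$. Then $\alpha_{s+1}$ tends to $c=\prod_{i>1}(\lambda_1-\lambda_i)^{s+1}\neq0$, and the higher coefficients tend to zero. Since $\tau_a(P_\epsilon)=0$, the lower coefficients satisfy
$$\alpha_a=-\sum_{b>s}\alpha_b\tau_a(x^b).$$
Hence $P_\epsilon\to cP$, and for small $\epsilon$ the Hessian of $\mathbb E_\theta P_\epsilon$ at $\theta_0$ is nonsingular.

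So for each $v\neq0$ there is $w$ such that $\partial_v\partial_wm(\theta_1)$ does not annihilate $p_\epsilon$, although all of $\sum_iV(\theta_i)$ does. The tuple is regular at $1$, and Theorem 2.3 applies. $\square$

When the second parameter is a scale, both hypotheses are automatic.

**Theorem 3.2.** *Let $Y$ be any nonconstant random variable with $3k$ finite moments. Then $3k$ moments determine the weights and parameters of almost every mixture of $k$ distributions of the form $\mu+\sigma Y$, $\sigma>0$.*

*Proof.* We may assume that $\mathbb EY=0$ and $\mathbb EY^2=1$. Put $\gamma=\mathbb EY^3$ and $\theta_0=(0,1)$. The space $V(\theta_0)$ is spanned by the functionals $\mathbb Ep(Y)$, $\mathbb Ep'(Y)$ and $\mathbb E[Yp'(Y)]$. Their values on $(1,x,x^2)$ are $(1,0,1)$, $(0,1,0)$ and $(0,0,2)$, which are independent.

Write $P=x^3+\alpha x^2+\cdots$. The equation $\mathbb E[YP'(Y)]=0$ gives $2\alpha=-3\gamma$, so $P''(x)=6x-3\gamma$. The Hessian of $\mathbb EP(\mu+\sigma Y)$ at $\theta_0$ is
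$$\begin{pmatrix}\mathbb E P''(Y)&\mathbb E[YP''(Y)]\\ \mathbb E[YP''(Y)]&\mathbb E[Y^2P''(Y)]\end{pmatrix}=\begin{pmatrix}-3\gamma&6\\6&3\gamma\end{pmatrix}.$$
Its determinant is $-9\gamma^2-36$, which is never zero. Theorem 3.1 applies, and a member of the family is determined by its mean and variance. $\square$

## 4. Exponential Families

Let $\nu$ be a measure on $\mathbb R$ and let $T:\mathbb R\to\mathbb R^s$ be measurable. We consider the exponential family $dF_\theta\propto e^{\theta\cdot T}d\nu$, indexed by the interior $\Theta$ of the set where
$$\int(1+|x|)^Ne^{\theta\cdot T}d\nu<\infty.$$
We assume that $\Theta$ is nonempty. It is convex, and $m$ is analytic on it.

Put $T_0=1$. Differentiating under the integral shows that $V(\theta)$ is spanned by the functionals $p\mapsto\mathbb E_\theta[pT_a]$ for $0\le a\le s$, and that
$$\partial_a\partial_bm(\theta)\equiv\big(p\mapsto\mathbb E_\theta[pT_aT_b]\big)\pmod{V(\theta)}. \tag{2}$$

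Such a family need not be closed under translation. We instead squeeze all $k$ components toward one point.

**Definition 4.1.** The family is *peaked* if there are $x_0\in\mathbb R$ and $\eta\in\mathbb R^s$ with the following properties.

1. Near $x_0$, the measure $\nu$ has a continuous positive density and $T$ is smooth. The vectors $T'(x_0),\dots,T^{(s)}(x_0)$ are linearly independent.
2. The function $U(x)=\eta\cdot(T(x)-T(x_0))$ has $U'(x_0)=0$ and $U''(x_0)<0$.
3. For every $\delta>0$ there is $c>0$ such that $U(x)\le-c(1+|T(x)|)$ for $\nu$-almost all $x$ with $|x-x_0|\ge\delta$.

After rescaling, the components will tend to Gaussians and the statistics will tend to monomials. We treat this limit first, in any dimension. Given $\lambda_1,\dots,\lambda_k\in\mathbb R^d$, let $Z_i\sim\mathcal N(\lambda_i,I)$. For a polynomial $g$, let $\ell_i[g]$ be the functional $p\mapsto\mathbb E[p(Z_i)g(Z_i)]$ on $\mathcal P_N$.

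**Lemma 4.2.** *Suppose that the functionals $p\mapsto\partial^\alpha p(\lambda_i)$, with $|\alpha|\le r+1$ for $i=1$ and $|\alpha|\le r$ for $i>1$, are independent on $\mathcal P_N$. Then the $\ell_i[x^\alpha]$ with $|\alpha|\le r$ are independent. Moreover, for every nonconstant $g\in\mathcal P_r$ there is a nonconstant monomial $h\in\mathcal P_r$ such that $\ell_1[gh]$ lies outside their span.*

*Proof.* Put $\tilde p(\lambda)=\mathbb Ep(\lambda+Z)$, where $Z$ is a standard Gaussian. The map $p\mapsto\tilde p$ preserves leading forms, so it is an automorphism of $\mathcal P_N$. Differentiating the Gaussian density gives
$$\partial^\alpha\tilde p(\lambda_i)=\ell_i[\mathrm{He}_\alpha(x-\lambda_i)](p),$$
where $\mathrm{He}_\alpha$ is the Hermite polynomial with leading term $x^\alpha$. Hence the map $(g_1,\dots,g_k)\mapsto\sum_i\ell_i[g_i]$ is injective on $\mathcal P_{r+1}\times\mathcal P_r^{k-1}$. This proves the first claim. For the second, choose $h$ so that $gh$ has degree exactly $r+1$. $\square$

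**Theorem 4.3.** *In a peaked exponential family with $s$ parameters, $N=(s+1)k$ moments split almost every mixture of $k$ members.*

*Proof.* Translate so that $x_0=0$. An invertible affine change of $T$ only reparametrizes the family. We may thus assume that $T_a(x)=x^a+O(|x|^{s+1})$ for $1\le a\le s$. Scale $\eta$ so that $U(x)=-x^2/2+O(|x|^3)$.

Fix $\theta_0\in\Theta$ and distinct real numbers $\lambda_i$. With $e_1$ the first coordinate vector, put
$$\theta_i=\theta_0+\epsilon^{-2}\eta+\epsilon^{-1}\lambda_ie_1.$$
We bound the added exponent $E(x)=\epsilon^{-2}U(x)+\epsilon^{-1}\lambda_iT_1(x)$ in two regions. Fix a small $\delta>0$ and write $x=\epsilon y$.

- If $|x|<\delta$, then $E\le-y^2/4+2|\lambda_iy|$ and $|T_a|/\epsilon^a\le2|y|^a$. For fixed $y$, we have $E\to\lambda_iy-y^2/2$ and $T_a/\epsilon^a\to y^a$ as $\epsilon\to0$.
- If $|x|\ge\delta$ and $\epsilon$ is small, then $E\le-\frac c2\epsilon^{-2}(1+|T|)$ almost everywhere.

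In particular $E$ is bounded above, so $\theta_i\in\Theta$.

Now let $p\in\mathcal P_N$ and $0\le a,b\le s$, and integrate $p(x/\epsilon)\,\epsilon^{-a-b}T_aT_b\,e^{\theta_i\cdot T}$ against $\nu$. The second region contributes an amount exponentially small in $\epsilon^{-2}$, because $\theta_0\in\Theta$. On the first region, dominated convergence applies in the variable $y$. After normalizing, we get
$$\mathbb E_{\theta_i}\Big[p(X/\epsilon)\,\frac{T_a}{\epsilon^a}\,\frac{T_b}{\epsilon^b}\Big]\longrightarrow\mathbb E\big[p(Z_i)Z_i^{a+b}\big].$$

By (2), after rescaling $x$ and the coordinates of $\theta$, we may therefore take the vectors in (1) to converge as follows. The spanning vectors of $V(\theta_i)$ tend to $\ell_i[x^a]$ for $0\le a\le s$, and the second derivatives at $\theta_1$ tend to $\ell_1[x^{a+b}]$.

The hypothesis of Lemma 4.2 with $r=s$ involves $k(s+1)+1=N+1$ functionals, so it holds by Hermite interpolation. The lemma says that the limit of the map (1) is injective. Hence the tuple is regular at $1$ for small $\epsilon$, and Theorem 2.3 applies. $\square$

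**Corollary 4.4.** *In each family below, the stated number of moments determines the weights and parameters of almost every mixture of $k$ members. In the last row, $p\not\equiv0$ is a fixed nonnegative polynomial, and $q$ ranges over polynomials of even degree $s$ with negative leading coefficient.*

| Family | $T(x)$ | $x_0$ | $U(x)$ | Moments |
|---|---|---|---|---|
| Gamma | $x,\ \log x$ | $1$ | $\log x-x+1$ | $3k$ |
| Beta | $\log x,\ \log(1-x)$ | $1/2$ | $\log(4x(1-x))$ | $3k$ |
| Inverse Gaussian | $x,\ 1/x$ | $1$ | $2-x-1/x$ | $3k$ |
| Lognormal | $\log x,\ \log^2x$ | $1$ | $-\log^2x$ | $3k$ |
| Generalized inverse Gaussian | $x,\ 1/x,\ \log x$ | $1$ | $2-x-1/x$ | $4k$ |
| $p(x)e^{q(x)}$ | $x,\dots,x^s$ | any with $p(x_0)>0$ | $-(x-x_0)^2-(x-x_0)^s$ | $(s+1)k$ |

*Proof.* The listed $x_0$ and $U$ satisfy Definition 4.1. It remains to see that $m$ is injective. In each row, a nonzero combination of $T_1',\dots,T_s'$ has at most $s-1$ zeros in the interior of the support. By Rolle's theorem, the difference of two distinct densities changes sign at most $s$ times. A polynomial of degree at most $s$ with the same sign pattern has a nonzero integral against this difference. So one of the first $s$ moments differs. $\square$

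In higher dimensions, Hermite interpolation is replaced by the following theorem of Alexander and Hirschowitz [16]. For each $d$ and $r$ there is $N_0(d,r)$ with this property. If $N\ge N_0$, then vanishing to prescribed multiplicities at most $r+2$ at general points of $\mathbb C^d$ imposes independent conditions on $\mathcal P_N$, provided the number of conditions is at most $\dim\mathcal P_N$.

**Theorem 4.5.** *Let $r\ge2$ be even. Consider the densities proportional to $e^{q(x)}$ on $\mathbb R^d$, where $q(0)=0$ and $q$ has degree $r$ with negative definite leading form. If $N\ge N_0(d,r)$ and*
$$\binom{N+d}{d}\ge k\binom{r+d}{d}+\binom{r+d}{d-1},$$
*then the moments of order at most $N$ determine almost every mixture of $k$ members.*

A parameter count shows that the inequality without its last term is necessary, and that term does not depend on $k$. The case $r=2$ is that of Gaussians with arbitrary covariances.

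*Proof.* The right side counts the functionals in the hypothesis of Lemma 4.2. By [16], they are independent for general $\lambda_i$, which we may take to be real.

Let $q_i=\lambda_i\cdot x-|x|^2/2-\epsilon|x|^r$. The statistics are the nonconstant monomials of degree at most $r$, and (2) still holds. As $\epsilon\to0$, dominated convergence shows that the vectors in (1) tend to those of Lemma 4.2. So the tuple is regular at $1$ for small $\epsilon$.

Finally, $m$ is injective. The inequality forces $N\ge r$, so $m(q)=m(q')$ gives $\mathbb E_q[q-q']-\mathbb E_{q'}[q-q']=0$. This expression is the sum of the two Kullback–Leibler divergences between the members, so $q=q'$. Theorem 2.3 completes the proof. $\square$

## 5. Determining Every Mixture

The preceding theorems allow a null set of exceptional mixtures. In this section, we remove the exceptions at the cost of a constant factor, by assuming instead that the family is generic. The underlying count is the one behind Whitney's embedding theorem and Sontag's bound for parameter identification [17]. For location-scale families, it takes a form that can be checked on named distributions.

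**Theorem 5.1.** *Let $y_j=\mathbb EY^j$ be finite for $j\le N$, and suppose that $\mathbb Q(y_1,\dots,y_N)$ has transcendence degree at least $6k-3$. Then $N$ moments determine every mixture of at most $k$ distributions of the form $\mu+\sigma Y$, $\sigma>0$.*

*Proof.* Write $\tau(j)$ for the transcendence degree of $\mathbb Q(y_1,\dots,y_j)$, and put $M(t)=\sum_{j\le N}y_jt^j/j!$. Suppose that two different mixtures share $N$ moments. Subtracting them gives
$$\sum_{i=1}^nc_ie^{\mu_it}M(\sigma_it)\equiv0\pmod{t^{N+1}}, \tag{3}$$
where $2\le n\le2k$, all $c_i\ne0$, and the pairs $(\mu_i,\sigma_i)$ are distinct. We will show that $\tau(N)\le3n-4$, which contradicts the hypothesis.

Dividing by $c_1e^{\mu_1t}$ and rescaling $t$, we may assume that $(c_1,\mu_1,\sigma_1)=(1,0,1)$. Let $K$ be the field generated by all the $c_i,\mu_i,\sigma_i$. Let $\rho_1,\dots,\rho_g$ be the distinct scales, and put
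$$A_l(t)=\sum_{i:\,\sigma_i=\rho_l}c_ie^{\mu_it}.$$
Let $v$ be the least order of vanishing at $0$ among the $A_l$. By the Vandermonde determinant, the order of $A_l$ is less than its number of terms, so $v\le n-g$. If $N<v$, then $\tau(N)<n\le3n-4$ and we are done. Assume that $N\ge v$.

Let $a_l$ be the coefficient of $t^v$ in $A_l$, and put $b_j=\sum_la_l\rho_l^j$. For $0\le j\le N-v$, the coefficient of $t^{j+v}$ in (3) is $b_jy_j/j!$ plus a $K$-linear combination of $y_0,\dots,y_{j-1}$. So either $b_j=0$ or $y_j\in K(y_1,\dots,y_{j-1})$.

Let $z$ be the number of indices $0\le j\le N-v$ with $b_j=0$. One of them is $j=0$, since $y_0=1$. Therefore
$$\tau(N-v)\le\operatorname{trdeg}K+z-1. \tag{4}$$

Each vanishing $b_j$ also removes a generator of $K$. By Descartes' rule of signs, every square matrix $(\rho_l^j)$ with distinct positive $\rho_l$ and distinct exponents $j$ is nonsingular. Hence more than $z$ of the $a_l$ are nonzero. Choose $z$ indices $l$ with $a_l\neq0$ and $\rho_l\ne1$. The $z$ equations $b_j=0$ express these $a_l$ rationally in terms of the scales and the other $a_l$.

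For each chosen $l$, we have $v!\,a_l=\sum_{\sigma_i=\rho_l}c_i\mu_i^v\ne0$. We can therefore solve this equation for one of the $c_i$. So $K$ is generated by $n-1$ locations, $g-1$ scales and $n-1-z$ coefficients, and
$$\operatorname{trdeg}K\le2n+g-3-z.$$
Combining this with (4) gives $\tau(N)\le\tau(N-v)+v\le2n+g-4+v\le3n-4$. $\square$

If the moments of $Y$ are drawn at random with a joint density, the hypothesis holds almost surely with $N=6k-3$. A single generic shape parameter can have the same effect. This follows from the next lemma, which is proved in Appendix A.

**Lemma 5.2.** *For all but countably many $\beta>0$, the numbers $\Gamma(1+j\beta)$, $j\ge1$, are algebraically independent over $\mathbb Q$.*

**Corollary 5.3.** *For all but countably many $\beta>0$, the following hold for every $k$.*

1. *Every mixture of $k$ Weibull distributions of shape $1/\beta$, with arbitrary locations and scales, is determined by $6k-3$ moments.*
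2. *Every mixture of $k$ densities proportional to $\exp(-|(x-\mu)/\sigma|^{1/\beta})$ is determined by $12k-6$ moments.*

*Proof.* In the first case $y_j=\Gamma(1+j\beta)$. In the second,
$$y_{2j}=\frac{\Gamma(1+(2j+1)\beta)}{(2j+1)\Gamma(1+\beta)}.$$
Apply Lemma 5.2 and Theorem 5.1. $\square$

For exponential families we perturb the base measure. Enumerate the functions $\cos\omega x$ and $\sin\omega x$ with $\omega\in\mathbb Q$ as $u_1,u_2,\dots$. Let the $\xi_l$ be independent and uniform on $[-\frac12,\frac12]$, and put
$$d\nu_\xi=\Big(1+\sum_l2^{-l}\xi_lu_l\Big)d\nu.$$

**Proposition 5.4.** *Let $\nu$ have a density, and let $T$ be any statistic with $s$ components. Almost surely, for every $k$, the first $N=2(s+1)k-1$ moments determine the distribution of every mixture of at most $k$ members of the exponential family with base measure $\nu_\xi$ and parameters in $\Theta$.*

*Proof.* The difference of two distinct mixtures is a multiple of $g_z\,d\nu_\xi$, where $g_z=\sum_{i\le2k}c_ie^{\theta_i\cdot T}$ with $|c|=1$, and $g_z\ne0$ in $L^1(\nu)$. These $z=(c,\theta)$ form a manifold of dimension $N$.

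For each $z$, the matrix $\big(\int x^jg_zu_l\,d\nu\big)$ with $0\le j\le N$ and $l\ge1$ has rank $N+1$. Otherwise $p\,g_z\,d\nu$ would have zero Fourier transform for some nonzero polynomial $p$, forcing $g_z=0$ almost everywhere.

Cover the manifold by countably many open sets, on each of which a fixed maximal minor is nonzero. On one such set, condition on the $\xi_l$ outside the minor. The vanishing of the moments of orders $0,\dots,N$ then expresses the remaining $N+1$ variables as a smooth function of $z$. The image of this function is null in $\mathbb R^{N+1}$. $\square$

## 6. Lower Bounds

Conjecture 7.4 of [5] asserts that $4k-2$ moments determine every mixture in a two-parameter polynomial family satisfying a degree condition. The Gamma family is one of the two examples offered in its support.

**Theorem 6.1.** *For every $k\ge2$, there are two distinct mixtures of $k$ Gamma distributions with the same first $4k-2$ moments.*

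The proof is in Appendix A. It starts from a sum of three terms $cx^ae^{-bx}$ with a zero of order five, one more than is possible for three Gaussians. The same excess is known for positive solutions of two trinomial equations [18].

No other function of $k$ can replace $4k-2$ in general. This is so even for location-scale families, where the $j$th moment is a homogeneous polynomial of degree $j$ in $(\mu,\sigma)$.

**Theorem 6.2.** *For every function $G:\mathbb N\to\mathbb N$, there is a random variable $Y$ with all moments finite and with the following property. For infinitely many $k$, some mixture of $k$ distributions of the form $\mu+\sigma Y$ differs from the law of $Y$ but shares its first $G(k)$ moments.*

*Proof.* Call $(y_0,\dots,y_{2n})$ *positive* if $y_0=1$ and the Hankel matrix $(y_{i+j})_{i,j\le n}$ is positive definite. By Gaussian quadrature, a positive sequence consists of the moments of a distribution on $n+1$ points. Starting from $(1,0,1)$, we extend a positive sequence repeatedly as follows.

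Put $M(t)=\sum_{j\le2n}y_jt^j/j!$. For small $\epsilon>0$, define $z_0,\dots,z_{2n}$ by
$$M(t)\equiv M(\epsilon t)\sum_jz_jt^j/j!\pmod{t^{2n+1}}. \tag{5}$$
As $\epsilon\to0$ we have $z_j\to y_j$. So for a fixed small $\epsilon$, the $z_j$ are the moments of a variable $Z$ with $k=n+1$ values.

Let $Y'=\sum_{i\ge0}\epsilon^iZ_i$, where the $Z_i$ are independent copies of $Z$. With independent summands, $Z+\epsilon Y'$ has the same law as $Y'$. Equation (5) determines the $y_j$ recursively from the $z_j$, so $Y'$ has moments $y_0,\dots,y_{2n}$. Its support is infinite.

Choose $n'>n$ with $2n'>G(k)$. Extend the sequence by the moments of $Y'$ up to order $2n'$, and add $1$ to the last of them. The result is positive. If $Y$ has these moments, then $Y$ and $Z+\epsilon Y$ agree below order $2n'$ and differ by $1-\epsilon^{2n'}$ at that order. The law of $Z+\epsilon Y$ is a mixture of $k$ members of the family of $Y$.

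Repeating this step gives an infinite sequence with positive definite Hankel matrices. By Hamburger's theorem, it is the moment sequence of some $Y$. $\square$

For exponential families, the classical lognormal construction [19] shows that there may be no finite bound at all. Take $T=(\log x,\log^2x,\sin(2\pi\log x))$ and $d\nu=dx/x$ on $(0,\infty)$, which gives a peaked family. For every integer $j$,
$$\int e^{ju-u^2/2+\theta\sin2\pi u}\,du=e^{j^2/2}\int e^{-u^2/2+\theta\sin2\pi u}\,du.$$
So the members with parameter $(0,-\frac12,\theta)$ share all their moments. Thus Conjecture 8.3 of [5] needs a further hypothesis, and Theorem 4.3 and Proposition 5.4 are two linear substitutes for it.

## 7. Future Work

The main remaining question is whether $O(k)$ moments determine every mixture in a particular classical family, such as the Gamma family or $p(x)e^{q(x)}$. Theorem 6.2 shows that a proof must use more than the degrees of the moments. Corollary 5.3 also names no particular shape for which its conclusion holds, and it would be useful to identify one.

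Our results concern exact moments. Turning them into sample complexity bounds would require estimates of how close a typical mixture lies to the exceptional set.

## A. Proofs of Results

*Proof of Lemma 5.2.* We follow the standard argument for the independence of hypergeometric terms [20]. For a finitely supported vector $e$ of nonnegative integers, put
$$H_e(\beta)=\prod_j\Gamma(1+j\beta)^{e_j},\qquad R_e(\beta)=\frac{H_e(\beta+1)}{H_e(\beta)}=\prod_j\prod_{l=1}^j(j\beta+l)^{e_j}.$$
We claim that the functions $H_e$ are linearly independent over $\mathbb R(\beta)$. Otherwise, take a shortest relation $\sum_e r_eH_e=0$. It has at least two terms. Replacing $\beta$ by $\beta+1$ gives a second relation with the same terms, which must be proportional to the first. So for two indices $e\ne e'$ in the relation,
$$\frac{R_e(\beta)}{R_{e'}(\beta)}=\frac{r(\beta)}{r(\beta+1)},\qquad r=r_e/r_{e'}.$$
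On every coset of $\mathbb Z$, the right side has as many zeros as poles. Let $j$ be the largest index with $e_j\neq e_j'$. On $-1/j+\mathbb Z$, the number of zeros minus the number of poles of the left side is $e_j-e'_j\ne0$. This contradiction proves the claim.

Hence each nonzero polynomial over $\mathbb Q$ in the $\Gamma(1+j\beta)$ is a nonzero analytic function of $\beta>0$, and has countably many zeros. There are only countably many such polynomials. $\square$

*Proof of Theorem 6.1.* Consider sums
$$g(x)=\sum_{i=1}^nc_ix^{a_i}e^{-b_ix}$$
with nonzero real $c_i$ and distinct real pairs $(a_i,b_i)$. Call such a sum *transversal of order $r$* if it vanishes to order exactly $r$ at $x=1$ and the map $(c,a,b)\mapsto(g^{(j)}(1))_{j<r}$ is a submersion at its parameters.

**Step 1: three terms of order five.** For distinct real numbers $r_1,r_2,r_3$, define $(a_2,b_2)$ and $(a_3,b_3)$ by
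$$L_2=a_2-b_2x=\tfrac18(r_1-r_3)(x-r_2),\qquad L_3=a_3-b_3x=\tfrac18(r_1-r_2)(x-r_3).$$
Then $L_3-L_2=\frac18(r_3-r_2)(x-r_1)$. Put $f_i=x^{a_i}e^{-b_ix}$, so that $f_i'/f_i=L_i/x$. A direct computation of the Wronskian gives
$$W(1,f_2,f_3)=\frac{f_2f_3}{x^3}\Big(L_2L_3(L_3-L_2)+(b_2a_3-b_3a_2)x\Big)=\frac{\Delta f_2f_3}{512\,x^3}\,Q(x),$$
where
$$\Delta=(r_1-r_3)(r_1-r_2)(r_3-r_2),\qquad Q(x)=(x-r_1)(x-r_2)(x-r_3)+8x.$$
At $(r_1,r_2,r_3)=(2-\sqrt5,\,-1,\,2+\sqrt5)$, we have $Q=(x-1)^3$ and $f_2'(1)\ne0$.

Let $g=c_1+c_2f_2+f_3$. Then $W(1,f_2,g)=W(1,f_2,f_3)$, and $g\mapsto W(1,f_2,g)$ is a second-order operator with leading coefficient $f_2'$. So the Taylor coefficients of $g$ at $1$ are related to
$$g(1),\ g'(1),\ Q(1),\ Q'(1),\ Q''(1),\ Q'''(1),\dots$$
by an invertible triangular linear map that depends analytically on the parameters.

Choose $c_1,c_2$ so that $g(1)=g'(1)=0$. Then $g$ has order exactly five. The first five quantities above are local coordinates on the space of $(c_1,c_2,r_1,r_2,r_3)$, because $f_2'(1)\neq0$ and the $r_i$ are distinct. This gives the required submersion.

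A two-term sum has order at most two, since the first two derivatives of $a\log x-bx$ at $1$ vanish only if $a=b=0$. Thus $c_1,c_2\ne0$, and $g$ is transversal of order five. Its coefficients take both signs, because $g(1)=0$.

**Step 2: one more term, of either sign, raises the order by two.** Let $g$ be transversal of order $r\ge5$, with leading Taylor coefficient $\alpha$. Scaling all the $c_i$ changes $\alpha$ and leaves the lower coefficients at zero. So the Taylor coefficients $(u_0,\dots,u_r)$ at $1$ can be prescribed freely near $(0,\dots,0,\alpha)$, by a sum $g_u$ whose parameters are analytic in $u$.

Given $P(y)=\sum_{j\le r}P_jy^j$ with $P_r$ near $\alpha$, put $u_j=\epsilon^{r-j}P_j$ and
$$\tilde g(x)=g_u(x)+c\,\epsilon^r\exp\big(\epsilon^{-2}(\log x-x+1)+\epsilon^{-1}\lambda(x-1)\big).$$
This is a sum of $n+1$ terms of the allowed form. The Taylor coefficients in $y$ of $\epsilon^{-r}\tilde g(1+\epsilon y)$ extend analytically to $\epsilon=0$, where they are those of
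$$P(y)+c\,e^{\lambda y-y^2/2}=P(y)+c\sum_j\mathrm{He}_j(\lambda)\frac{y^j}{j!}.$$

Let $\lambda$ be a root of $\mathrm{He}_{r+1}$, put $c=-\alpha\,r!/\mathrm{He}_r(\lambda)$, and choose $P$ to cancel the coefficients of orders $0,\dots,r$. Then $P_r=\alpha$, and the coefficients of orders $0,\dots,r+1$ vanish. Their Jacobian in $(P,\lambda)$ is nonsingular, and the next coefficient is nonzero, since
$$\mathrm{He}_{r+1}'(\lambda)=-\mathrm{He}_{r+2}(\lambda)=(r+1)\mathrm{He}_r(\lambda)\ne0.$$
For small $\epsilon>0$, the implicit function theorem gives a sum that is transversal of order $r+2$.

The old coefficients keep their signs. The values of $\mathrm{He}_r$ alternate in sign along the roots of $\mathrm{He}_{r+1}$, so the new coefficient can have either sign.

**Step 3: from derivatives to moments.** Applying Step 2 a total of $2k-3$ times gives a sum that is transversal of order $4k-1$, with $k$ positive and $k$ negative coefficients.

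Let $X_j$ have the Gamma distribution with shape $A+j$ and rate $A$. As $A\to\infty$,
$$\mathbb E\big[X_j^ae^{-bX_j}\big]=\frac{\Gamma(A+j+a)}{\Gamma(A+j)A^a}\Big(1+\frac bA\Big)^{-A-j-a}\longrightarrow e^{-b},$$
locally uniformly for $(a,b)\in\mathbb C^2$. Hence $\mathbb E\,g^{(j)}(X_j)\to g^{(j)}(1)$, locally uniformly in $(c,a,b)$ together with first derivatives. A zero of a submersion persists under such perturbations. So for large $A$, there are nearby parameters with
$$\mathbb E\,g^{(j)}(X_j)=0\qquad(0\le j\le4k-2).$$

Integrating by parts $j$ times turns this into $\int_0^\infty\pi_j(x)g(x)x^{A-1}e^{-Ax}\,dx=0$, where $\pi_j$ is a polynomial of degree exactly $j$. Therefore the nonzero function
$$g(x)x^{A-1}e^{-Ax}=\sum_{i=1}^{2k}c_i\,x^{A+a_i-1}e^{-(A+b_i)x}$$
has vanishing moments of orders $0,\dots,4k-2$.

For large $A$, each term is a multiple of a Gamma density. The $k$ positive terms and the $k$ negative terms have the same total mass. Dividing by that mass gives the two mixtures. $\square$
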